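# Approximating Bayes-Optimal Regret Costs a Linear Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian bandit with correlated arms has an optimal policy, which is in general too expensive to compute. One would like an efficient policy whose regret is a small multiple of the optimum. For the related task of identifying one of $n$ hypotheses by noiseless tests, a factor $O(\log n)$ is achievable.

We show that for regret the best achievable factor is essentially linear. For a prior on $n$ models with $K$ arms and horizon $T$, we give index policies with ratios $K(1+\log T)$ and $O(n\log(nT))$, the latter up to an additive $1/T$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has ratio $(n+K)^{1-\varepsilon}$, even if it is allowed an additive $T^{1/2-\varepsilon}$. The same holds for Bernoulli rewards and for unit-variance Gaussian rewards, unless NP has randomised quasi-polynomial algorithms.

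The lower bound encodes a monotone circuit in the order in which a learner can safely explore. It rests on an elementary proof that the minimum weight of an accepted input of a monotone circuit of size $s$ is hard to approximate within $s^{1-\varepsilon}$.

## 1 Introduction

We study how much regret a Bayesian learner must give up in order to be computationally efficient. Given a prior and a horizon, the best trade-off between exploration and exploitation solves a dynamic program over posteriors. For independent arms and discounted rewards, that program decomposes into Gittins indices [10]. For correlated arms, one usually turns to heuristics such as Thompson sampling or information-directed sampling [22]. Their standard guarantees do not compare them with the best policy for the prior at hand.

We consider the simplest setting with arbitrary correlations, in which the prior is an explicit list. There are $n$ models and $K$ arms. In model $h$, arm $a$ has reward law $\nu_h^a$, mean $\mu_h^a\in[0,1]$ and gap $\Delta_h^a=\max_b\mu_h^b-\mu_h^a$. A model is drawn from a known prior $p$ and kept hidden. In each of $T$ rounds, a policy $\pi$ pulls an arm $a_t$ and observes an independent reward from it. We write

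$$
R_h(\pi)=\mathbb E_h\sum_{t=1}^T\Delta_h^{a_t},\qquad R(\pi)=\sum_hp(h)R_h(\pi),\qquad \mathrm{OPT}=\inf_\pi R(\pi).
$$

Posterior updates are easy in this setting, so any computational difficulty comes from deciding how to explore.

The question is how small the *competitive ratio* $R(\pi)/\mathrm{OPT}$ of an efficient policy can be. Optimal decision trees can be approximated within $O(\log n)$ [14], so a polylogarithmic ratio is a natural target.

**Our contributions.** We show that this target cannot be met, and we determine the optimal exponent of the ratio in both $n$ and $K$.

- Two one-step index policies have ratios $K(1+\log T)$ and $O(n\log(nT))$, for arbitrary reward laws (Theorem 1).
- Under standard complexity assumptions, no efficient policy has ratio $(n+K)^{1-\varepsilon}\,\mathrm{polylog}\,T$, even with an additive allowance of $\mathrm{poly}(n,K)\,T^{1/2-\varepsilon}$ (Theorem 3).

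The exponent $1/2$ is also sharp, since regret $O(\sqrt{KT})$ is efficiently achievable in every model [17, Ch. 9]. Along the way we prove a near-linear inapproximability result for monotone circuits (Theorem 2), without using the PCP theorem.

**Related work.** Bandits with a finite list of models are studied as latent bandits [15, 18] and as structured bandits [6, 12]. The optimality theory of [6, 12] fixes the instance and lets $T\to\infty$. It does not control the ratio at a given horizon. Guha and Munagala [13] compare Thompson sampling with the Bayes-optimal policy, in terms of the number of suboptimal pulls, and obtain a constant factor for two arms. Sharp analyses of Bayes regret have recently appeared for linear models with Gaussian priors [23, 25].

Exact planning is hard in the richer class of partially observed MDPs [21]. For identification by noiseless tests, the optimal approximation ratio is $\Theta(\log n)$ [2, 14]. Guarantees for noisy tests, with ratios that depend on the noise, appear in [5, 9, 16]. We know of no published result that rules out a polylogarithmic ratio for bandit regret.

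The minimum monotone satisfying assignment problem goes back to [1] and to AND/OR scheduling [11]. Dinur and Safra [7] prove that it is NP-hard to approximate within $2^{(\log s)^{1-\varepsilon}}$. Charikar, Naamad and Wirth [4] obtain polynomial hardness, with exponent approaching $1/2$, for the closely related target set selection problem, under a conjecture on planted dense subgraphs. Umans [24] obtains polynomial hardness for circuits that compute a monotone function but may contain negations.

Our circuit construction combines three known ideas: Umans's encoding of witnesses as sparse sets, Marx's conjunction over a perfect hash family [19], and recursive list recovery as used in group testing [20]. We are not aware of an earlier statement of Theorem 2.

## 2 Algorithms with a linear competitive ratio

### 2.1 Model and assumptions

Let $N_t^a$ be the number of pulls of arm $a$ in the first $t$ rounds. Let $p_t$ be the posterior at the start of round $t$. We write $\mathrm H^2(\nu,\kappa)=1-\int\sqrt{d\nu\,d\kappa}$ for the squared Hellinger distance. Logarithms are natural unless a base is shown.

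The upper bounds hold for arbitrary reward laws. The lower bounds use one of three families:

- Gaussian laws of variance 1;
- Bernoulli laws;
- *ternary* laws, which are supported on $\{0,\frac12,1\}$.

A policy is *efficient* if it is a randomised algorithm that receives the instance, with rational parameters, and runs in time polynomial in the description length and in $T$. In particular, it reads polynomially many bits of each reward.

### 2.2 Algorithmic ingredients

**Balancing the arms.** The first policy estimates how much regret each arm will have caused after one more pull, and takes the smallest. Balancing expenditure across options is a familiar device for priced queries [3].

> **Algorithm 1.** In round $t$, pull an arm minimising
> $$(N_{t-1}^a+1)\,\bar\Delta_t(a),\qquad\text{where }\ \bar\Delta_t(a)=\sum_hp_t(h)\Delta_h^a .$$

**Computational complexity:** $O(nK)$ arithmetic operations per round.

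**Separating the plausible models.** The second policy minimises a ratio of regret to information, in the manner of [22]. Its information term gives equal weight to all models that are still plausible, however different their posterior probabilities.

> **Algorithm 2.** Let $\theta=1/(100n^2T^3)$. In round $t$, set
> $$A_t=\{h:p_t(h)\ge\theta\},\qquad G_t(a)=\min_{g\in[n]}\sum_{h\in A_t}\mathrm H^2(\nu_h^a,\nu_g^a),$$
> and pull an arm minimising
> $$\frac{\sum_{h\in A_t}p_t(h)\Delta_h^a}{G_t(a)+1/T}.$$

**Computational complexity:** $O(n^2K)$ arithmetic operations per round, given the pairwise distances.

### 2.3 Proof scheme and regret result

Both proofs bound the smallest index by the conditional expected regret of an arbitrary comparator.

For Algorithm 1, we replay the comparator on the rewards collected so far. At some point it requests a reward that we have not seen, and the requested arm has a small index.

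For Algorithm 2, we run the comparator in a reference bandit until the likelihood ratio of some plausible model has moved by a constant. Up to that time, it pays a constant fraction of the regret of every plausible model. Appendix A gives the details.

**Theorem 1.** *On every instance,*

$$
R(\text{Algorithm 1})\le K(1+\log T)\,\mathrm{OPT},
$$

$$
R(\text{Algorithm 2})\le48\,n\big(3+\log(100n^2T^3)\big)\,\mathrm{OPT}+\frac1T .
$$

## 3 Matching lower bounds

### 3.1 Monotone circuits

A monotone circuit $C$ is an acyclic graph of input, AND and OR gates, with one output gate $o$. Fan-in is arbitrary. An empty AND equals 1 and an empty OR equals 0.

The *size* $s$ counts gates and wires. The *depth* $\mathrm{dp}(v)$ of a gate is the length of the longest path ending at it, and $D=\max_v\mathrm{dp}(v)$. We write $w(C)$ for the least number of inputs that must be set to 1 for $C$ to accept, with $w(C)=\infty$ if it never accepts.

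**Theorem 2.** *For every $\varepsilon>0$ there is a randomised polynomial-time map from a 3-CNF formula $\varphi$ to an integer $k\ge1$ and a monotone circuit $C$, of size $s\ge|\varphi|$ and depth $\mathrm{polylog}\,s$, such that:*

1. *if $\varphi$ is satisfiable, then $w(C)\le k$;*
2. *otherwise, $\min\{w(C),s\}\ge k\,s^{1-\varepsilon}$ with probability at least $0.9$.*

The proof is in Appendix B. The inputs of the circuit act as a filter, and a sparse input lets few partial assignments through. The circuit stores these in hash tables and evaluates $\varphi$ on each complete one. If $\varphi$ is unsatisfiable, the circuit can accept only when every hash function has a collision, and this requires a dense input.

### 3.2 From circuits to bandits

Suppose that some model lowers the mean of an arm by $\eta$. Noticing this takes about $\eta^{-2}$ pulls, which cost regret $1/\eta$ if that model is the true one. A weak signal is therefore expensive under the models it affects, unless they have already been ruled out by a stronger signal. We use this effect to impose precedence constraints on exploration.

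Fix a circuit $C$ and an integer $U\ge8$, which serves as the unit of regret. Let $M=(10s)^5$.

**Models.** There is a null model $0$, and one model $v$ for each gate $v$.

**Arms.** A *probe* $a$ has a target gate and a set $B(a)$ of prerequisites.

- An input gate is the target of one probe, with $B(a)=\emptyset$.
- An AND gate is the target of one probe, whose prerequisites are all its predecessors.
- An OR gate is the target of one probe for each predecessor $u$, with $B(a)=\{u\}$.

Two further arms have no target: a final arm $\star$ with $B(\star)=\{o\}$, and a fallback arm $\bot$ with $B(\bot)=\emptyset$. Hence $n\le s+1$ and $K\le s+2$.

**Parameters.** The prior and the signal sizes depend on the reward family.

| Rewards | $p(v)$ | $\eta_a$ for a probe with target $v$ | $J$ |
|---|---|---|---|
| Gaussian or Bernoulli | $M^{-\mathrm{dp}(v)}/(2s)$ | $M^{-\mathrm{dp}(v)}/(2U)$ | $D+1$ |
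| Ternary | $1/(2s)$ | $M^{-1}/(2U)$ | $2$ |

The null model receives the remaining prior mass. We set

$$
T=4U^2M^{2J},\qquad\eta_\star=T^{-1/2},\qquad\gamma=Us/T .
$$

The *base gap* $c_a$ is $U\eta_a^2$ for probes of input gates, $0$ for $\star$, and $\gamma$ for all other arms.

**Rewards.** In the ternary family, "the law with mean $\frac12-x$" gives probabilities $(\frac13+x,\frac13,\frac13-x)$ to $(0,\frac12,1)$. In model $0$, arm $a$ has mean $\frac12-c_a$. Model $v$ differs from model $0$ in three ways.

1. Arm $\bot$ has mean $\frac12$.
2. Each arm $a$ with $v\in B(a)$ has mean $\frac12-c_a-\eta_a$.
3. Each probe $a$ with target $v$ is *marked*. For Gaussian or Bernoulli rewards, its mean is lowered by $\eta_a$. For ternary rewards, mass $\eta_a$ is removed from $\frac12$ and split equally between $0$ and $1$, which preserves the mean.

The best mean is $\frac12$ in every model.

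**Lemma 1.** *For each of the three families, this instance satisfies*

$$\mathrm{OPT}\ge\frac U8\min\{w(C),s\}.$$

*If $w(C)\le k$ with $k\ge1$, it also satisfies $\mathrm{OPT}\le96\,kU\log T$.*

The proof is in Appendix C.

### 3.3 Hardness result

The regret of an efficient policy can be estimated by simulation. By Lemma 1, a competitive policy therefore gives an estimate of $w(C)$, which Theorem 2 rules out. The resulting theorem is proved in Appendix D.

**Theorem 3.** *Fix $\varepsilon\in(0,\frac12)$ and an integer $c\ge1$. Suppose that an efficient policy $\pi$ satisfies*

$$
R(\pi)\le(n+K)^{1-\varepsilon}(\log T)^c\,\mathrm{OPT}+(nK)^c\,T^{1/2-\varepsilon}\tag{1}
$$

*on every instance with rewards from a given family.*

1. *If the family is ternary, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *If it is Bernoulli or unit-variance Gaussian, then every problem in NP has a randomised quasi-polynomial-time algorithm.*

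The second part uses a quasi-polynomial horizon. For polynomial horizons we obtain a weaker ratio from the following result of [7]: for every $\varepsilon>0$, it is NP-hard to approximate $w(C)$ within $2^{(\log s)^{1-\varepsilon}}$ on monotone formulas of depth 3.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy satisfies*

$$R(\pi)\le2^{(\log(nKT))^{1-\varepsilon}}\,\mathrm{OPT}+(nK)^c\,T^{1/2-\varepsilon}$$

*on all Bernoulli instances, or on all unit-variance Gaussian instances.*

## 4 Conclusion

For explicit priors, the optimal exponent of the competitive ratio is 1, both in the number of arms and in the number of models. One-step index policies attain it, and under standard assumptions no polynomial amount of lookahead improves it. A polylogarithmic ratio therefore requires a restriction on the instances, or an additive term that grows essentially like $\sqrt T$.

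Two gaps remain. We do not know whether the factor $\log T$ in Theorem 1 is necessary. For Bernoulli and Gaussian rewards at polynomial horizons, we only prove the almost-polynomial bound of Corollary 1. The reason is that, for these families, each layer of the circuit multiplies the horizon by a polynomial factor.

## A Regret proofs

### A.1 Algorithm 1

Given the true model $h$, draw an independent sequence of rewards for each arm. Let Algorithm 1 and a comparator $\pi$ both read these sequences, so that the $j$-th pull of an arm returns its $j$-th entry.

Let $\omega$ be the independent randomness of $\pi$, and let $\mathcal F_{t-1}$ be the history of Algorithm 1 before round $t$. Let $Z$ be the sum of the gaps of the arms pulled by $\pi$, so that $\mathbb EZ=R(\pi)$.

Before round $t$, Algorithm 1 has read $t-1<T$ entries, whereas $\pi$ reads $T$ entries in total. Consider the first pull of $\pi$ that requests an entry outside those $t-1$, and call its arm $b_t$. The arm $b_t$ is a function of $\mathcal F_{t-1}$ and $\omega$. The requested entry has index $N_{t-1}^{b_t}+1$, so

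$$Z\ge(N_{t-1}^{b_t}+1)\,\Delta_h^{b_t}.$$

Conditioning on $\omega$ does not change the posterior of $h$. By the choice of $a_t$,

$$
\mathbb E[Z\mid\mathcal F_{t-1},\omega]\ge(N_{t-1}^{b_t}+1)\bar\Delta_t(b_t)\ge(N_{t-1}^{a_t}+1)\bar\Delta_t(a_t).
$$

The factor $N_{t-1}^{a_t}+1$ is $\mathcal F_{t-1}$-measurable. Dividing by it and summing over $t$ gives

$$
\sum_{t=1}^T\mathbb E\,\bar\Delta_t(a_t)\le\mathbb E\Big[Z\sum_{t=1}^T\frac1{N_{t-1}^{a_t}+1}\Big]\le K(1+\log T)\,R(\pi).
$$

The left side is the regret of Algorithm 1. Taking the infimum over $\pi$ proves the first bound. ∎

### A.2 Algorithm 2

The first lemma is a change-of-measure argument in the style of the Hellinger lower bounds of [8].

**Lemma 2.** *Let $A$ be a set of models with weights $q_h\ge0$. Choose a law $\kappa^a$ for each arm, and let $G(a)=\sum_{h\in A}\mathrm H^2(\nu_h^a,\kappa^a)$. For every policy $\pi$,*

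$$
\rho:=\min_a\frac{\sum_{h\in A}q_h\Delta_h^a}{G(a)+1/T}\le48\sum_{h\in A}q_hR_h(\pi).
$$

*Proof.* Run $\pi$ in the bandit with reward laws $\kappa^a$, and call the resulting law $Q$. Let $W_t^h$ be the square root of the likelihood ratio of model $h$ to $Q$ after $t$ rounds, using the absolutely continuous part where necessary. Let $\sigma$ be the first $t$ at which $|W_t^h-1|\ge\frac12$ for some $h\in A$, or $T$ if there is none.

A pull of $a$ multiplies $W^h$ by a variable $Y$ with $\mathbb EY=1-\mathrm H^2(\nu_h^a,\kappa^a)$ and $\mathbb EY^2\le1$. For $0\le W\le\frac32$ this gives

$$
\mathbb E(1-WY)^2-(1-W)^2\le2W\,\mathrm H^2(\nu_h^a,\kappa^a)\le3\,\mathrm H^2(\nu_h^a,\kappa^a).
$$

Summing over $t\le\sigma$ and $h\in A$,

$$
\tfrac14Q(\sigma<T)\le\sum_{h\in A}\mathbb E_Q(1-W_\sigma^h)^2\le3\,\mathbb E_Q\sum_{t\le\sigma}G(a_t).
$$

It follows that

$$\mathbb E_Q\sum_{t\le\sigma}\big(G(a_t)+1/T\big)\ge\tfrac1{12}Q(\sigma<T)+Q(\sigma=T)\ge\tfrac1{12}.$$

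For $t\le\sigma$ and $h\in A$ we have $W_{t-1}^h\ge\frac12$, so

$$
R_h(\pi)\ge\sum_{t=1}^T\mathbb E_Q\big[(W_{t-1}^h)^2\Delta_h^{a_t}\big]\ge\tfrac14\,\mathbb E_Q\sum_{t\le\sigma}\Delta_h^{a_t}.
$$

Multiply by $q_h$ and sum over $A$. By the definition of $\rho$, the result is at least $\frac\rho4\,\mathbb E_Q\sum_{t\le\sigma}(G(a_t)+1/T)\ge\rho/48$. ∎

**Lemma 3.** *If $p(g)\ge\theta$, then Algorithm 2 satisfies $\mathbb E_g\sum_tG_t(a_t)\le n\,(2+\log(1/\theta))$.*

*Proof.* By definition, $G_t(a)\le\sum_{h\in A_t}\mathrm H^2(\nu_h^a,\nu_g^a)$. Fix $h$, and let $S_t=\sum_{i<t}\mathrm H^2(\nu_h^{a_i},\nu_g^{a_i})$.

Since $(1-x)e^x\le1$, the process $\sqrt{p_t(h)/p_t(g)}\,e^{S_t}$ is a nonnegative supermartingale under model $g$. It starts at a value of at most $\theta^{-1/2}$. Whenever $h\in A_t$, it is at least $\theta^{1/2}e^{S_t}$. Ville's inequality gives

$$
\mathbb P_g\big(\exists t:\ h\in A_t,\ S_t\ge\log(1/\theta)+x\big)\le e^{-x}.
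$$

The total contribution of $h$ is at most $S_t+1$, where $t$ is the last round with $h\in A_t$, and it is zero if there is no such round. Its expectation is therefore at most $2+\log(1/\theta)$. ∎

**Combining the lemmas.** Fix a comparator $\pi$. In round $t$, apply Lemma 2 with $A=A_t$, $q=p_t$, and the laws $\kappa^a$ that attain the minimum in $G_t(a)$. Models outside $A_t$ contribute at most $n\theta$ to $\bar\Delta_t(a_t)$. Hence

$$
\bar\Delta_t(a_t)\le n\theta+48\big(G_t(a_t)+1/T\big)\sum_hp_t(h)R_h(\pi).
$$

The quantity $G_t(a_t)$ is a function of the history. Taking expectations and summing over $t$ gives

$$
R(\text{Algorithm 2})\le nT\theta+48\sum_gp(g)R_g(\pi)\Big(1+\mathbb E_g\sum_tG_t(a_t)\Big).
$$

By Lemma 3, the terms with $p(g)\ge\theta$ contribute at most $48n(3+\log(1/\theta))R(\pi)$. The other terms contribute at most $48n\theta T(1+nT)$. Together with $nT\theta$, this is at most $97n^2T^2\theta\le1/T$. Theorem 1 follows. ∎

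## B Hardness of monotone circuits

By padding, assume that $\varphi$ has $m$ variables and at most $m$ clauses, where $m\ge\max\{4,|\varphi|\}$ is a power of two.

**Lemma 4.** *There is an absolute constant $c_0$ with the following property. For any power of two $\ell\ge m$, one can construct in randomised time $\mathrm{poly}(\ell)$ a monotone circuit $C_0$ with $2\ell$ inputs, size at most $\ell^{c_0}$ and depth $\mathrm{polylog}\,\ell$, such that:*

1. *if $\varphi$ is satisfiable, then $w(C_0)\le m^3$;*
2. *otherwise, $w(C_0)>\ell$ with probability at least $1-2^{-\ell}$.*

### B.1 The filter

Let $r=(m+3)\log_2(2\ell)$, and view $\{0,1\}^m$ as a subset of the field $\mathbb F_{2^r}$. Draw a uniformly random polynomial $\Gamma$ of degree less than $\ell$ over that field. Read its value at $x$ as a tuple

$$(\Gamma_1(x),\dots,\Gamma_{m+3}(x))\in[2\ell]^{m+3}.$$

The tuples at any $\ell$ distinct points are independent and uniform.

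Say that $S\subseteq[2\ell]$ *covers* $x$ if $\Gamma_i(x)\in S$ for all $i$. A fixed $S$ with $|S|\le\ell$ covers $\ell$ fixed distinct strings with probability at most $2^{-(m+3)\ell}$. There are at most $2^{2\ell}$ choices of $S$ and at most $2^{m\ell}$ choices of the strings. So with probability at least $1-2^{-\ell}$,

$$
\text{every }S\text{ with }|S|\le\ell\text{ covers fewer than }\ell\text{ strings.}\tag{2}
$$

We also read strings as integers below $2^m$. Let $\mathcal Q$ be the set of the first $m\ell^2$ primes, each of which is at most $\mathrm{poly}(\ell)$. Two distinct strings are congruent modulo at most $m$ primes. Therefore

$$
\text{any set of fewer than }\ell\text{ strings has distinct residues modulo some }q\in\mathcal Q.\tag{3}
$$

### B.2 Registers

A *register* $X$ is a family of $2m$ gates $X_{j,b}$, with $j\in[m]$ and $b\in\{0,1\}$. On a given input, we say that:

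- $X$ is *empty* if all its gates are 0;
- $X$ *contains* $x$ if $X_{j,x_j}=1$ for all $j$;
- $X$ *holds* $x$ if it contains $x$ and all its other gates are 0;
- $X$ is *clean* if it is empty or holds some string.

Write $\mathrm{ne}(X)=X_{1,0}\vee X_{1,1}$.

Let $F$ be a Boolean circuit on $m$ bits, possibly with negations. Push its negations to the inputs by De Morgan's laws, keeping a copy of each gate and of its complement. Read the literals $x_j$ and $\neg x_j$ from $X_{j,1}$ and $X_{j,0}$, and take the AND of the output with $\mathrm{ne}(X)$.

This gives a monotone circuit $F^+(X)$. It equals 0 if $X$ is empty, and it equals $F(x)$ if $X$ holds $x$. By monotonicity, it is at least $F(x)$ if $X$ contains $x$.

We apply this to $\varphi$ and to the predicates $[\Gamma_i(x)=u]$ and $[x\equiv z\bmod q]$. All have circuits of size $\mathrm{poly}(\ell)$ and depth $\mathrm{polylog}\,\ell$. Indeed, field multiplication is bilinear over $\mathbb F_2$, powers and sums can be computed by balanced trees, and $x\bmod q$ is a sum of precomputed residues.

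### B.3 The circuit

Call the inputs $y_1,\dots,y_{2\ell}$, and let $S=\{u:y_u=1\}$. A *block* is one of the $2m-1$ dyadic intervals of $[m]$. For each $q\in\mathcal Q$, each block $I$ and each residue $z$ modulo $q$, we build a register $X^{q,I,z}$. We proceed from small blocks to large ones.

First we form the *candidates* for $(q,I)$.

- If $I=\{j\}$, there are two constant candidates. One holds the zero string and the other holds the $j$-th unit vector.
- If $I$ has halves $I_1$ and $I_2$, there is one candidate $Z$ for each pair $X'=X^{q,I_1,z_1}$ and $X''=X^{q,I_2,z_2}$. It is given by

$$
Z_{j,b}=\mathrm{ne}(X')\wedge\mathrm{ne}(X'')\wedge\begin{cases}X'_{j,b}&\text{if }j\in I_1,\\X''_{j,b}&\text{otherwise.}\end{cases}
$$

Then we filter the candidates and sort them by residue:

$$
\mathrm{pass}(Z)=\bigwedge_{i=1}^{m+3}\ \bigvee_{u=1}^{2\ell}\Big([\Gamma_i(x)=u]^+(Z)\wedge y_u\Big),
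$$

$$
X^{q,I,z}_{j,b}=\bigvee_{Z\text{ candidate for }(q,I)}\Big(\mathrm{pass}(Z)\wedge[x\equiv z\bmod q]^+(Z)\wedge Z_{j,b}\Big).
$$

The output is

$$
C_0=\bigwedge_{q\in\mathcal Q}\ \bigvee_z\ \varphi^+\big(X^{q,[m],z}\big).
$$

There are $\mathrm{poly}(\ell)$ registers and candidates, arranged in $1+\log_2m$ stages. This gives the size and depth stated in Lemma 4.

**When $\varphi$ is satisfiable.** Let $x$ be a satisfying assignment. Let $x_I$ agree with $x$ on $I$ and vanish elsewhere. Take $S$ to consist of all $\Gamma_i(x_I)$, over all $i$ and all blocks $I$. Then $|S|\le2m(m+3)\le m^3$.

We claim that for every $q$ and $I$, the register $X^{q,I,z}$ with $z=x_I\bmod q$ contains $x_I$. Some candidate for $(q,I)$ contains $x_I$: this is immediate for singletons, and follows by induction for larger blocks. That candidate passes because $S$ covers $x_I$. It also satisfies the residue test, which proves the claim.

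Taking $I=[m]$ shows that $C_0$ accepts.

**When $\varphi$ is unsatisfiable.** Assume (2), and let $|S|\le\ell$. By (3), we can choose $q$ such that the strings covered by $S$ have distinct residues modulo $q$.

We show by induction on the block that every register $X^{q,I,z}$ is clean. The candidates are clean, since they are either constant or formed from clean registers. A clean candidate contributes to $X^{q,I,z}$ only if it holds a covered string with residue $z$. There is at most one such string, so $X^{q,I,z}$ holds that string or is empty.

Since $\varphi$ is unsatisfiable, $\varphi^+$ vanishes on clean registers. The term of the output indexed by $q$ is then 0, so $C_0$ rejects. This proves Lemma 4. ∎

### B.4 Proof of Theorem 2

Choose a constant integer $d>3$ with $(d-3)/(d+c_0)\ge1-\varepsilon$, and apply Lemma 4 with $\ell=m^d$. Let $C$ be the $d$-fold composition of $C_0$. This is a tree with $d$ levels of copies of $C_0$, in which each input of a non-leaf copy is the output of its own child copy.

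The circuit $C$ has $(2\ell)^d$ inputs and at most $2(2\ell)^{d-1}$ copies of $C_0$. Since $\ell\ge2^d$, its size satisfies $\ell^d\le s\le\ell^{d+c_0}$. Its depth is $\mathrm{polylog}\,s$. Distinct subtrees have disjoint inputs, so $w(C)=w(C_0)^d$.

Put $k=m^{3d}=\ell^3$. If $\varphi$ is satisfiable, then $w(C)\le k$. Otherwise, with probability at least $1-2^{-\ell}\ge0.9$,

$$
\min\{w(C),s\}\ge\ell^d=k\,\ell^{d-3}\ge k\,s^{1-\varepsilon}.\qquad∎
$$

## C Proof of Lemma 1

The following facts hold for all three families, directly from the parameters.

- **(P1)** If $v\in B(a)$, then $p(v)/\eta_a\ge UM/s$.
- **(P2)** Every probe satisfies $\eta_a^{-2}\le T/M^2$.
- **(P3)** We have $p(0)\ge\frac12$ and $T\gamma^2\le\frac14$. In model $0$, every arm other than $\star$ has gap at least $\gamma$.
- **(P4)** All gaps are at most $\frac3{32}$. In the discrete families, every outcome has probability at least $\frac15$.

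For Gaussian and Bernoulli rewards, (P1) uses the fact that a prerequisite of a probe has smaller depth than its target.

### C.1 Upper bound

Fix an accepted input with at most $k$ ones, and let $L=16\log T$. Consider the following policy.

1. Visit the gates that evaluate to 1, in topological order.
2. For each such gate, choose a probe that targets it and whose prerequisites all evaluate to 1. Pull that probe $\lceil L\eta_a^{-2}\rceil\le2L\eta_a^{-2}$ times.
3. Compute the empirical mean or, in the ternary case, the frequency of the outcome $\frac12$. If it is more than $\eta_a/2$ below its expectation in model $0$, raise an alarm and pull $\bot$ in all remaining rounds.
4. If all these gates are visited without an alarm, pull $\star$ in all remaining rounds.

The policy is cut off at the horizon, which can only reduce its regret.

A probe with its null law raises an alarm with probability at most $e^{-L/8}=T^{-2}$. A marked probe fails to raise one with at most the same probability.

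In model $v$, the policy uses an arm with prerequisite $v$ only after it has run a probe with target $v$. So in each model, outside an event of probability at most $s/T^2$, there is no false alarm and no pull of an arm that has the true model as a prerequisite. The exceptional event contributes at most $s/T\le1$ to the regret.

Outside that event, the pulls of $\star$ and $\bot$ have zero gap. The probes contribute three terms.

- The base gaps of input probes cost at most $2kUL$.
- The base gaps of other probes cost at most $\gamma\cdot2sLT/M^2\le UL$, by (P2).
- Marking costs nothing in the ternary case. Otherwise it costs at most $2L/\eta_a$ in model $v$. Weighted by $p(v)$, this equals $2UL/s$, so the total is at most $2UL$.

Hence $\mathrm{OPT}\le(2k+3)UL+1\le6kUL=96\,kU\log T$. ∎

### C.2 Lower bound

Fix any policy $\pi$. For a gate $v$, define

$$
\xi_v(a)=\begin{cases}\eta_a&\text{if $v$ is the target or a prerequisite of $a$},\\ \gamma&\text{if }a=\bot,\\0&\text{otherwise.}\end{cases}
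$$

Then

$$
\int\Big(\frac{d\nu_0^a}{d\nu_v^a}\Big)^2d\nu_v^a\le\exp\big(10\,\xi_v(a)^2\big).\tag{4}
$$

For Gaussian rewards, the left side equals $\exp(\xi_v(a)^2)$. For the discrete families it equals $1+\sum_x(\nu_0^a(x)-\nu_v^a(x))^2/\nu_v^a(x)$, which is at most $1+10\,\xi_v(a)^2$ by (P4).

Let $I_v(t)=\sum_{i\le t}\xi_v(a_i)^2$. Call $v$ *cleared* if $I_v(T)\ge1$. Let $\sigma_v$ be the first round with $I_v(t)\ge1$, or $T$ if there is none. The event that $v$ is relied on too early is

$$
\mathcal E_v=\Big\{\sum_{t\le\sigma_v}\eta_{a_t}^2\,\mathbf 1\{v\in B(a_t)\}>\frac1{4s}\Big\}.
$$

**When some $\mathcal E_v$ is likely.** Suppose that $\mathbb P_0(\mathcal E_v)\ge1/(2s)$ for some gate $v$.

Include the randomness of $\pi$ in the initial $\sigma$-field, so that $a_{t+1}$ is known after round $t$. Then $\sigma_v-1$ is a stopping time, $\mathcal E_v$ is determined at that time, and $I_v(\sigma_v-1)<1$.

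Let $\Lambda_t$ be the likelihood ratio of model $0$ to model $v$ after $t$ rounds. By (4), $\Lambda_t^2e^{-10I_v(t)}$ is a supermartingale under model $v$. Optional stopping and the Cauchy–Schwarz inequality give

$$
\mathbb P_0(\mathcal E_v)^2=\mathbb E_v\big[\Lambda_{\sigma_v-1}\mathbf 1_{\mathcal E_v}\big]^2\le e^{10}\,\mathbb P_v(\mathcal E_v).
$$

In model $v$, an arm with $v\in B(a)$ has gap at least $\eta_a$. By (P1), this is at least $\eta_a^2\,UM/(s\,p(v))$. So on $\mathcal E_v$, the regret in model $v$ is at least $UM/(4s^2p(v))$. Since $M=10^5s^5$,

$$
R(\pi)\ge\frac{UM}{4s^2}\,\mathbb P_v(\mathcal E_v)\ge\frac{UM}{16\,e^{10}s^4}\ge\frac{Us}8 .
$$

**When every $\mathcal E_v$ is unlikely.** In the remaining case, with probability at least $\frac12$ under model $0$, none of the events $\mathcal E_v$ occurs. Fix such a trajectory. On it,

$$
N_T^a\eta_a^2>\frac1{4s}\quad\Longrightarrow\quad\text{every }u\in B(a)\text{ is cleared}.\tag{5}
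$$

Indeed, an uncleared $u\in B(a)$ has $\sigma_u=T$, and so $\mathcal E_u$ would occur.

Let $v$ be a cleared gate, so that $I_v(\sigma_v)\ge1$. Arms with prerequisite $v$ contribute at most $\frac14$ to this sum, because $\mathcal E_v$ does not occur. Arm $\bot$ contributes at most $\frac14$, by (P3). Therefore

$$
\sum_{a\text{ with target }v}N_T^a\eta_a^2\ge\frac12 .\tag{6}
$$

At most $s$ probes target $v$. By (5) and (6), one of them has all its prerequisites cleared.

Let $S$ be the set of cleared input gates. By induction on depth, every cleared gate evaluates to 1 when exactly the inputs in $S$ are set to 1. We now bound the regret of the trajectory in model $0$.

- If $N_T^\star<T/2$, the regret is at least $\gamma T/2=Us/2$, by (P3).
- If $N_T^\star\ge T/2$, then $N_T^\star\eta_\star^2\ge\frac12$, so $o$ is cleared by (5). Hence $|S|\ge w(C)$. By (6), the probe of each gate in $S$ incurs regret $UN_T^a\eta_a^2\ge U/2$.

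In both cases the regret is at least $\frac U2\min\{w(C),s\}$. Such trajectories have probability at least $\frac12$ under model $0$, and $p(0)\ge\frac12$. So $R(\pi)\ge\frac U8\min\{w(C),s\}$. ∎

## D Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Given $\varphi$, apply Theorem 2 with parameter $\varepsilon/2$ to obtain $C$ and $k$. Build the instance of Section 3.2 with

$$
U=\big(2M^J(nK)^c\big)^{\lceil1/(2\varepsilon)\rceil}.
$$

This is well defined, because $n$, $K$, $M$ and $J$ do not depend on $U$. The additive term in (1) then satisfies

$$
(nK)^c\,T^{1/2-\varepsilon}\le(nK)^c\cdot2M^JU^{1-2\varepsilon}\le U.
$$

Moreover $\log T=O(J\log s)$. So $T$ is polynomial in $s$ for ternary rewards and quasi-polynomial for the other two families. In all cases $\log T\le\mathrm{polylog}\,s$.

If $\varphi$ is satisfiable, then (1) and Lemma 1 give

$$
R(\pi)\le96\,(2s+3)^{1-\varepsilon}(\log T)^{c+1}\,kU+U\le\tfrac1{32}\,kU\,s^{1-\varepsilon/2}
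$$

for all sufficiently large $s$. If $\varphi$ is unsatisfiable, then with probability at least $0.9$,

$$
R(\pi)\ge\mathrm{OPT}\ge\tfrac18\,kU\,s^{1-\varepsilon/2}.
$$

To tell these cases apart, draw a model from the prior, simulate $\pi$, and record the sum of the gaps of its pulls. This sum lies in $[0,T]$. By Hoeffding's inequality, $O(T^2)$ independent runs estimate $R(\pi)$ within $1$ with probability at least $0.99$. The model, and the reward bits that $\pi$ reads, can be sampled in time $\mathrm{poly}(s,T)$ with negligible error in total variation.

Comparing the estimate with $\frac1{16}kUs^{1-\varepsilon/2}$ decides satisfiability with probability at least $\frac23$, in time $\mathrm{poly}(s,T)$. This time is polynomial in $|\varphi|$ in the ternary case and quasi-polynomial in the other two. ∎

**Corollary 1.** Let $C$ be a monotone formula of depth 3 with $1\le w(C)\le s$, and choose $U$ as above. Now $J\le4$, so $T=\mathrm{poly}(s)$. With $\alpha=2^{(\log(nKT))^{1-\varepsilon}}$, Lemma 1 and the assumed guarantee give

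$$
\frac{w(C)}8\le\frac{R(\pi)}U\le96\,\alpha\,w(C)\log T+1 .
$$

Estimating $R(\pi)$ by simulation therefore approximates $w(C)$ within a factor $O(\alpha\log T)$, in randomised polynomial time. For large $s$, that factor is below $2^{(\log s)^{1-\varepsilon/2}}$. By the result of [7] stated in Section 3.3, $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
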